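# Directional sparsity in functional wavelet regression: minimax rates and a threshold for the roughness of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** After a wavelet transformation of the predictive curves, a linear function-on-function model becomes a regression of a curve on $p$ scalar predictors. We study this model assuming only that every normalized linear summary of the response has its coefficient vector in an $l_q$ ball, $0<q\le1$. For fixed designs and Gaussian noise, we bound the in-sample minimax prediction risk from above and below in terms of the noise eigenvalues. The upper bound holds for every standardized design. It is attained by an estimate that uses $q$ and the radius of the ball, but not the noise covariance. The lower bound requires eigenvalue conditions on the design. Under these conditions, suppose that the design has rank of order $n$ and the noise eigenvalues decay as $k^{-a}$. Then the minimax rate is the scalar rate $(\ln p/n)^{1-q/2}$ when $a\ge 2/(2-q)$. For smaller $a$, it has an additional term $n^{-\gamma}$ with an explicit $\gamma<1-q/2$. For $q=1$, Brownian motion is the critical noise. The general estimate is not known to be efficiently computable. For $q=1$, a suitably tuned semidefinite program attains the rate when $a\ne2$ and loses at most a factor of order $\sqrt{\ln n}$ when $a=2$.

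**MSC 2010 subject classifications:** 62J05, 62C20.

**Keywords and phrases:** Function-on-function regression, signal compression, directional sparsity, minimax rate, Maurey factorization, determinantal point process.

## 1. Introduction

Regression with a curve as the response is one of the basic problems of functional data analysis; see Ramsay and Silverman [14]. When the predictors are also curves, one may replace them by their wavelet coefficients. This leads to the model

$$Y(t)=\mu(t)1_n+X\beta(t)+\varepsilon(t),\qquad 0\le t\le1, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix, $\beta(t)=(\beta_1(t),\dots,\beta_p(t))^{\mathrm T}$, and the coordinates of $\varepsilon(t)$ are independent noise curves.

Luo, Qi and Wang [12] proposed to fit (1.1) by signal compression. They expanded $\beta(t)=\sum_k\alpha_kw_k(t)$, where $\alpha_k$ is proportional to $\int\beta(t)w_k(t)dt$, and estimated each $\alpha_k$ with a squared $l_1$ penalty. Their motivation was that these integrals inherit the approximate sparsity of wavelet coefficients. Their oracle inequalities assume that most of the functions $\beta_j$ vanish. In that case the scalar rate holds whatever the correlation within a noise curve.

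Other work on (1.1) has reached the same conclusion. Barber *et al.* [2] showed that the group lasso attains the scalar rate under exact sparsity for responses in any separable Hilbert space, and Fan and Reimherr [8] studied an adaptive version. Lounici *et al.* [11] gave upper and lower bounds for group sparse multi-task regression. For a scalar response, the prediction rate $(\ln p/n)^{1-q/2}$ under approximate sparsity is discussed in Raskutti *et al.* [15] and Rigollet and Tsybakov [16].

In this paper, we consider the assumption suggested by signal compression itself: the vector $\int\beta(t)w(t)dt$ lies in an $l_q$ ball for every $w$ of unit norm. Equivalently, every summary $\int Y(t)w(t)dt$ follows an approximately sparse scalar model, with important predictors that may depend on $w$. We call this *directional sparsity*. Can the whole curve then be predicted at the same rate as one summary?

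The answer depends on the correlation within the noise curves. For well-conditioned designs, we show that the minimax risk is the scalar rate plus an explicit functional of the noise spectrum. This holds for every nonzero Gaussian noise when $q<1$, and under a mild summability condition when $q=1$. For eigenvalues $k^{-a}$ and designs of rank of order $n$, there is a transition at $a=2/(2-q)$. At and above this value, the scalar rate extends from group sparse coefficients to a much larger class, on which the group lasso can be inconsistent when $q=1$. Below it, every method is polynomially slower if $p$ grows polynomially in $n$.

Several related ideas have appeared elsewhere. Awasthi *et al.* [1] measured the sparsity of a principal subspace by an $l_2\to l_1$ operator norm, with bounds that grow with the rank. Juditsky and Nemirovski [9] proved near-optimality of linear estimates on spectral norm balls. Brogat-Motte *et al.* [3] used the decay of the noise spectrum in upper bounds for reduced-rank kernel regression. To our knowledge, the minimax risk under directional sparsity has not been studied.

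We describe the parameter class in Section 2 and two estimates in Section 3. Section 4 states the risk bounds, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Directional sparsity

We identify a vector of functions $A=(A_1,\dots,A_m)^{\mathrm T}$ with the operator $w\mapsto Aw=\int_0^1A(t)w(t)dt$ from $L^2[0,1]$ to $\mathbb R^m$. Then $AA^*=\int_0^1A(t)A(t)^{\mathrm T}dt$. We write $\|A\|^2=\sum_j\|A_j\|_{L^2}^2$ and use $\langle\cdot,\cdot\rangle$ for the corresponding inner product. For $0<q\le1$ and $R>0$, define

$$|\beta|_q=\sup_{\|w\|\le1}\|\beta w\|_q,\qquad \mathcal B_q(R)=\{\beta:|\beta|_q\le R\}.$$

The truncated signal compression expansions of [12] have the form $\beta\Pi$, where $\Pi$ is an orthogonal projection in $L^2[0,1]$. Hence they remain in $\mathcal B_q(R)$, whatever the design and the number of components.

For exact sparsity, the directional notion gives nothing new, because a generic $w$ is orthogonal to none of the nonzero $\beta_j$. For approximate sparsity, it is weaker than the usual notions. We have $|\beta|_q^q\le\sum_j\|\beta_j\|^q$, and

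$$|\beta|_1\le\Big\{\int_0^1\|\beta(t)\|_1^2dt\Big\}^{1/2}\le\sum_j\|\beta_j\|. \tag{2.1}$$

The middle term is the $L_{1,2}$-norm of [12], and the last is the group lasso norm. Both can exceed $|\beta|_1$ by a factor of order $\sqrt p$ (Section 5.2).

Throughout, let

$$\rho=\frac q{2-q}\in(0,1].$$

The next statement is a special case of the factorization theorem of Maurey [13]. For $q=1$, it is the little Grothendieck inequality. We include a short proof for completeness.

**Proposition 2.1.** *Let $D=\operatorname{diag}(d_1,\dots,d_p)$ range over nonnegative diagonal matrices, and let $c_q=E|g|^q$ for a standard normal $g$. Then*

$$|\beta|_q^2\le\min\Big\{\Big(\sum_jd_j^\rho\Big)^{1/\rho}:\beta\beta^*\preceq D\Big\}\le c_q^{-2/q}|\beta|_q^2 .$$

Thus one set of weights $d_j$ describes the importance of the predictors for all summaries of the response at once. These weights are unknown.

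## 3. Estimation approach

We assume that the columns of $X$ are centered. Let $Z=X/\sqrt n$, $r=\operatorname{rank}(X)\ge1$ and $L=\ln(ep)$. Let $P$ be the projection onto the column space of $X$. Both estimates use the data through

$$U=PY/\sqrt n=Z\beta+\xi,\qquad \xi=P\varepsilon/\sqrt n,$$

which does not involve $\mu(t)$.

### 3.1. Complexity of a noise spectrum

A *spectrum* is a nonincreasing summable sequence $\nu=(\nu_k)_{k\ge1}$ of nonnegative numbers. Put $\bar\nu_k=\sum_{i>k}\nu_i$ and

$$F_\nu(m,y)=\min\Big\{my,\ \sum_{k\ge1}\min(y,m\nu_k)\Big\}=\min\Big\{my,\ \inf_{k\ge0}(ky+m\bar\nu_k)\Big\}. \tag{3.1}$$

To interpret (3.1), consider $m$ coefficient functions whose joint energy in any one direction is at most $y$. We can discard them at cost $my$. Alternatively, we can discard the $k$ noisiest directions at cost $ky$ and estimate the rest at cost $m\bar\nu_k$.

With $i_r=\lfloor\log_2r\rfloor$, define

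$$\psi_r(\nu)=\sup\Big\{\sum_{i=0}^{i_r}F_\nu(2^i,y_i):\ y_i\ge0,\ \sum_{i=0}^{i_r}2^iy_i^\rho\le R^{2\rho}\Big\}, \tag{3.2}$$

$$\Psi(\nu)=\psi_r(\nu)+R^qL^{1-q/2}\sum_{k=1}^r(\nu_k/k)^{1-q/2}.$$

The constraint in (3.2) is that of Proposition 2.1, with the weights grouped in dyadic blocks. The second term of $\Psi$ accounts for the selection of predictors.

### 3.2. Estimation of $\beta(t)$ with unknown noise covariance

Let $\mathcal H$ be the set of generalized ridge hat matrices

$$H=ZDZ^{\mathrm T}(ZDZ^{\mathrm T}+I)^{-1},\qquad D\text{ diagonal and nonnegative}.$$

We say that a spectrum $\nu$ *covers* an $n$-vector of functions $A$ if, for each $0\le k\le r$, there is an orthogonal projection $\Pi$ in $L^2[0,1]$ of rank at most $k$ such that

$$\|A(I-\Pi)\|^2\le r\bar\nu_k, \tag{3.3}$$

$$\|HA(I-\Pi)\|^2\le\operatorname{tr}(H^2)\,\bar\nu_k+L\operatorname{tr}(H)\,\nu_{k+1}\quad\text{for all }H\in\mathcal H. \tag{3.4}$$

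These inequalities say that, once $k$ directions are removed, no ridge fit extracts more from $A$ than it could from noise with spectrum $\nu$. Let

$$\Phi(A)=\inf\{\Psi(\nu):\nu\text{ covers }A\}.$$

Given an arbitrary tolerance $\delta>0$, we choose $\widehat\beta\in\mathcal B_q(R)$ measurably so that

$$\Phi(U-Z\widehat\beta)\le\inf_{b\in\mathcal B_q(R)}\Phi(U-Zb)+\delta. \tag{3.5}$$

Requiring the residual to resemble noise is the principle behind the Dantzig selector of Candès and Tao [5]. Here the spectrum and the directions of the noise are selected together with the coefficient.

### 3.3. A convex form of signal compression

For $q=1$, let $\operatorname{pen}(b)=\min\{\operatorname{tr}D:bb^*\preceq D,\ D\text{ diagonal}\}$. By Proposition 2.1, $|b|_1^2\le\operatorname{pen}(b)\le(\pi/2)|b|_1^2$. For $\tau>0$, let $\widetilde\beta$ solve

$$\min_b\ \|U-Zb\|^2+\tau\operatorname{pen}(b). \tag{3.6}$$

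Projecting each $b_j$ onto the span of the coordinates of $U$ increases neither term, so we may treat $b$ as a matrix with at most $n$ columns. The constraint $bb^*\preceq D$ is equivalent to $\begin{pmatrix}D&b\\b^*&I\end{pmatrix}\succeq0$. Hence (3.6) is a semidefinite program. The computation of such factorizations is studied in Tropp [17].

If $b=\alpha w(t)$ has rank one, then $\operatorname{pen}(b)=\|\alpha\|_1^2\|w\|^2$. Minimizing over $w$ leaves the maximization of

$$\frac{\alpha^{\mathrm T}Z^{\mathrm T}UU^*Z\alpha}{\alpha^{\mathrm T}Z^{\mathrm T}Z\alpha+\tau\|\alpha\|_1^2}.$$

This is the first-component criterion (3.10) of [12] without its $l_2$ penalty. So (3.6) is a convex extension of that criterion which fits all components together.

## 4. Minimax rates in high-dimensional settings

We consider the minimax prediction risk

$$\mathcal M=\inf_{\widehat b}\ \sup_{\mu,\ \beta\in\mathcal B_q(R)}\frac1nE\|X\widehat b-X\beta\|^2,$$

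where the estimates $\widehat b$ are allowed to use the noise covariance. The upper bounds need two conditions.

**Condition 1.** *The columns $z_1,\dots,z_p$ of $Z$ are centered and satisfy $\|z_j\|_2\le1$.*

**Condition 2.** *The noise curves are independent centered Gaussian elements of $L^2[0,1]$ with common covariance operator $\Gamma$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $e_1,e_2,\dots$.*

We write $\lambda/n$ for the spectrum $(\lambda_k/n)_{k\ge1}$.

**Theorem 4.1.** *Under Conditions 1 and 2, the estimate (3.5) satisfies, for every $\beta\in\mathcal B_q(R)$,*

$$\frac1nE\|X\widehat\beta-X\beta\|^2\le C\Big\{\psi_r(\lambda/n)+R^q\Big(\frac Ln\Big)^{1-q/2}\sum_{k=1}^r\Big(\frac{\lambda_k}k\Big)^{1-q/2}+\delta\Big\},$$

*where $C$ depends only on $q$.*

The theorem needs no restricted eigenvalue condition and no separation of singular values. It also controls every truncated expansion. If $\Theta_k$ and $\widehat\Theta_k$ are best rank-$k$ approximations to $Z\beta$ and $Z\widehat\beta$, the triangle inequality gives

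$$\|Z\beta-\widehat\Theta_k\|\le\|Z\beta-\Theta_k\|+2\|Z\widehat\beta-Z\beta\|\quad\text{for all }k.$$

A lower bound must exclude designs whose columns are nearly identical. Assume that $\lambda_1>0$ and let $s=\lfloor R^q\{n/(\lambda_1L)\}^{q/2}\rfloor$.

**Condition 3.** *For a constant $0<\kappa\le1$:*

*(a). Some set of at least $\kappa r$ columns of $Z$ has a Gram matrix with smallest eigenvalue at least $\kappa$.*

*(b). We have $1\le s\le p^{2/3}$, and every set of at most $2s$ columns of $Z$ has a Gram matrix with smallest eigenvalue at least $\kappa$.*

The eigenvalue requirements hold for orthonormal designs. They also hold with high probability for standardized independent Gaussian columns when $sL=o(n)$.

**Theorem 4.2.** *Assume Conditions 1 and 2. There is a constant $c>0$, depending only on $q$ and $\kappa$, with the following properties.*

*(a). Under Condition 3(a), $\mathcal M\ge c\,\psi_r(\lambda/n)$.*

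*(b). Under Condition 3(b), and for $p$ larger than an absolute constant, $\mathcal M\ge cR^q(\lambda_1L/n)^{1-q/2}$.*

Let $\Lambda=\sum_{k\ge1}(\lambda_k/k)^{1-q/2}$. Since $\lambda_k\le\operatorname{tr}\Gamma/k$, this sum is always finite when $q<1$. When $q=1$, it is finite if $\lambda_k=O(k^{-a})$ for some $a>1$. If $\Lambda<\infty$, Conditions 1–3 hold and $p$ is large, the two theorems give

$$\mathcal M\asymp R^q(L/n)^{1-q/2}+\psi_r(\lambda/n), \tag{4.1}$$

with constants depending only on $q,\kappa,\lambda_1$ and $\Lambda$. In particular, knowledge of $\Gamma$ does not improve the rate. We now evaluate (4.1) for polynomial decay.

**Corollary 4.3.** *Fix $q$, $R$ and $\Gamma$ with $\lambda_k\asymp k^{-a}$, $a>1$. Let $n\to\infty$ with $r\asymp n$, and assume Conditions 1–3 with a fixed $\kappa$. Then*

$$\mathcal M\asymp\begin{cases}(L/n)^{1-q/2},&a\ge2/(2-q),\\[2pt](L/n)^{1-q/2}+n^{-\gamma},&a<2/(2-q),\end{cases}$$

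*where, in the second case,*

$$\gamma=\max\Big\{\frac{(a-1)(2-q)}{aq},\ \frac{2(1-q)}{2-aq}\Big\}<1-\frac q2 .$$

The two expressions in $\gamma$ come from different least favorable coefficients. For the first, the number of active predictors reaches the rank of the design. For the second, the number of active response directions reaches the number of active predictors.

Our last result concerns the convex estimate.

**Theorem 4.4.** *Under Conditions 1 and 2, for every $\tau>0$ and every integer $m\ge0$, the solution of (3.6) satisfies*

$$\frac1nE\|X\widetilde\beta-X\beta\|^2\le C\Big[\tau|\beta|_1^2+\frac1{n\tau}\Big\{\Big(\sum_{k\le m}\sqrt{\lambda_k}\Big)^2+L\operatorname{tr}\Gamma\Big\}+\frac rn\sum_{k>m}\lambda_k\Big],$$

*where $C$ is an absolute constant.*

In the setting of Corollary 4.3 with $q=1$, the risk is $O(\tau)$ for each of the following choices.

| Decay | $m$ | $\tau$ |
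|---|---|---|
| $a>2$ | $n$ | $\sqrt{L/n}$ |
| $a=2$ | $n$ | $(\sqrt L+\ln n)/\sqrt n$ |
| $1<a<2$ | $\lceil n^{1/a}\rceil$ | $\sqrt{L/n}+n^{-(1-1/a)}$ |

Thus (3.6) attains the minimax rate when $a\ne2$, and is within a factor $O(\sqrt{\ln n})$ of it when $a=2$.

## 5. Examples

We take $q=R=1$ in this section.

### 5.1. Brownian and rougher noise

Fractional Brownian motion with Hurst index $h$ has $\lambda_k\asymp k^{-(2h+1)}$ (Bronski [4]). Under the design assumptions of Corollary 4.3,

$$\mathcal M\asymp\sqrt{L/n}\quad\text{if }h\ge\tfrac12,\qquad\qquad\mathcal M\asymp\sqrt{L/n}+n^{-2h/(2h+1)}\quad\text{if }h<\tfrac12 .$$

Brownian noise therefore costs nothing in the rate, not even a logarithm. For $h<1/2$, the usual nonparametric exponent appears, but $h$ is the smoothness of the noise rather than of the signal.

Next, let $\lambda_k=1/T$ for $k\le T$ and $\lambda_k=0$ otherwise. This corresponds to independent errors on a grid of $T$ points. Then $F_{\lambda/n}(m,y)=\min(my,Ty,m/n)$, so $\psi_r(\lambda/n)\asymp\min(1,\sqrt{T/n})$ when $r\asymp n$. Under Condition 3(a), Theorem 4.2(a) shows that no estimate is uniformly consistent if $T\ge n$, although $\operatorname{tr}\Gamma=1$. So bounded total noise variance, which suffices in [2] and [12], does not suffice here.

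### 5.2. Comparison with group and low-rank methods

Let $p=n-1$ and $Z^{\mathrm T}Z=I$. Let each noise curve be a standard normal variable, constant in $t$, and let $\beta_j(t)=\sqrt{2/p}\cos(\pi jt)$. Then $|\beta|_1=1$, while the other two norms in (2.1) are of order $\sqrt p$.

We have $z_j^{\mathrm T}U=\beta_j+g_j/\sqrt n$, where the $g_j$ are independent standard normal variables. With any tuning parameter, the group lasso estimates $\beta_j$ by a multiple of this function. Since $\beta_j$ is orthogonal to constants, its loss is at least

$$\sum_{j=1}^p\frac{p^{-1}g_j^2/n}{p^{-1}+g_j^2/n}\ge\frac1{2n}\sum_{j=1}^p\min(1,g_j^2),$$

whose mean is bounded away from zero. Moreover, $Z\beta$ has $p$ equal singular values, so any estimate with at most $p/2$ components has loss at least $1/2$. By Theorem 4.4, the estimate (3.6) with $\tau=\sqrt{L/n}$ has risk $O(\sqrt{\ln n/n})$.

## 6. Discussion

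Under exact sparsity, a functional response can be predicted at the scalar rate for any within-curve correlation. When only the scalar summaries of the response are approximately sparse, the rate also depends on the noise spectrum through $\psi_r$, and for $l_1$ sparsity the transition is at Brownian motion.

Our results concern in-sample prediction with fully observed curves. We have not treated prediction at a new random predictor or smoothness restrictions in $t$. The estimate (3.5) needs $q$ and $R$, and we have no polynomial-time algorithm for it. We also do not know whether an efficient estimate can attain the exact rate at $q=1$, $a=2$ for every design.

## Appendix: Proofs of theorems

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $q$. We often use $1/(1+\rho)=1-q/2$ and $2\rho/(1+\rho)=q$.

The function $F_\nu(m,y)$ is nondecreasing in each argument and subadditive in $\nu$. Multiplying one of $\nu$, $m$, $y$ by $u\ge1$ multiplies it by at most $u$. Consequently,

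$$\Psi(\nu+\nu')\le\Psi(\nu)+\Psi(\nu'),\qquad\Psi(u\nu)\le u\Psi(\nu)\quad(u\ge1). \tag{A.1}$$

We write $\xi=\sum_k\sqrt{\lambda_k/n}\,Pg_k\,e_k(t)$ with independent $g_k\sim N(0,I_n)$. Let $\Pi_k$ be the projection onto the span of $e_1,\dots,e_k$, and let $P_J$ be the projection onto the span of $\{z_j:j\in J\}$.

### A.1. Proof of Proposition 2.1

The relation $\beta\beta^*\preceq D$ holds if and only if $\beta_j=0$ whenever $d_j=0$ and

$$\sum_{j:d_j>0}\langle\beta_j,w\rangle^2/d_j\le\|w\|^2\quad\text{for all }w. \tag{A.2}$$

Under (A.2), Hölder's inequality gives $\|\beta w\|_q^q\le\|w\|^q(\sum_jd_j^\rho)^{1-q/2}$. This proves the first inequality.

For the second, discard the zero coordinates and work in the span of the $\beta_j$. Maximize $\sum_j\langle\beta_j,M\beta_j\rangle^{q/2}$ over $M\succeq0$ with $\operatorname{tr}M=1$. Let $\phi$ be the maximum, and let $a_j=\langle\beta_j,M\beta_j\rangle$ at a maximizer. All $a_j$ are positive. Otherwise, mixing $M$ with the normalized identity, with a small weight $u$, would gain order $u^{q/2}$ and lose only $O(u)$.

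Differentiating toward $w\otimes w$, for a unit vector $w$, gives

$$\sum_ja_j^{q/2-1}\langle\beta_j,w\rangle^2\le\phi .$$

So $d_j=\phi a_j^{1-q/2}$ satisfies (A.2), and $(\sum_jd_j^\rho)^{1/\rho}=\phi^{2/q}$. Finally, for $g\sim N(0,M)$,

$$c_q\phi=E\|\beta g\|_q^q\le|\beta|_q^q\,E\|g\|^q\le|\beta|_q^q.\qquad\square$$

### A.2. Proof of Theorem 4.1

We show that the noise is covered by a multiple of its own spectrum, and that a directionally sparse signal covered by $\nu$ has squared norm at most $C\Psi(\nu)$. We begin with two known facts.

**Lemma A.1.** *Let $0\le b_k\le b$ be a summable sequence. Let $B$ be a symmetric matrix with operator norm at most one, $\operatorname{tr}B\le h$ and $\operatorname{tr}B^2\le h$. Then $T=\sum_kb_kg_k^{\mathrm T}Bg_k$ satisfies $\Pr(T>2h\sum_kb_k+4bx)\le e^{-x}$ for all $x\ge0$.*

*Proof.* We may assume $b>0$. Diagonalize $B$ and use $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$. This gives

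$$\ln Ee^{T/(4b)}\le\frac{h\sum_kb_k}{4b}+\frac{h\sum_kb_k^2}{8b^2}\le\frac{2h\sum_kb_k}{4b}.$$

Markov's inequality completes the proof. $\square$

The next identity comes from the theory of determinantal point processes; see Dereziński *et al.* [6].

**Lemma A.2.** *For each $H\in\mathcal H$, there is a random set $J\subset\{1,\dots,p\}$ with $EP_J=H$ and $E|J|=\operatorname{tr}H$.*

*Proof.* Let $V=ZD^{1/2}$ and $K=VV^{\mathrm T}$. The expansion $\det(I+K)=\sum_J\det(V_J^{\mathrm T}V_J)$ defines a distribution with $\Pr(J)\propto\det(V_J^{\mathrm T}V_J)$. Apply the same expansion after appending a column $v$ to $V$:

$$\det(I+K)\{1+v^{\mathrm T}(I+K)^{-1}v\}=\sum_J\det(V_J^{\mathrm T}V_J)\{1+v^{\mathrm T}(I-P_J)v\}.$$

Hence $E(I-P_J)=(I+K)^{-1}=I-H$. Sets of positive probability index linearly independent columns, so $|J|=\operatorname{tr}P_J$. $\square$

We apply this identity to two independent sets. This produces $\operatorname{tr}(H^2)$, rather than $\operatorname{tr}H$, in the first term of (3.4), which is needed for the exact rate at $q=1$.

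**Lemma A.3.** *For $x\ge0$, with probability at least $1-2e^{-x}$, the spectrum $(16+8x)\lambda/n$ covers $\xi$.*

*Proof.* Put $\nu=\lambda/n$ and $\xi^{(k)}=\xi(I-\Pi_k)$. For nonempty $J$ and $J'$, the matrix $B=(P_JP_{J'}+P_{J'}P_J)/2$ satisfies the assumptions of Lemma A.1 with $h=\operatorname{tr}(P_JP_{J'})$. By a union bound,

$$\langle P_J\xi^{(k)},P_{J'}\xi^{(k)}\rangle\le2\operatorname{tr}(P_JP_{J'})\bar\nu_k+4\nu_{k+1}(|J|+|J'|)(2L+x) \tag{A.3}$$

holds for all such $J,J'$ and all $0\le k\le r$, except on an event of probability at most

$$e^{-x}(r+1)\{(1+e^{-2L})^p-1\}^2\le e^{-x}(r+1)/(4p^2)\le e^{-x}.$$

If one of the sets is empty, (A.3) is trivial.

Fix a realization of $\xi$ satisfying (A.3) and any $H\in\mathcal H$. Average (A.3) over independent sets $J,J'$ from Lemma A.2 to obtain

$$\|H\xi^{(k)}\|^2\le2\operatorname{tr}(H^2)\bar\nu_k+8(2L+x)\operatorname{tr}(H)\nu_{k+1}.$$

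Since $L\ge1$, this gives (3.4) for the stated spectrum.

For (3.3), apply Lemma A.1 with $B=P$, $h=r$ and $x+r$ in place of $x$. It yields $\|\xi^{(k)}\|^2\le(6+4x)r\bar\nu_k$ for all $0\le k\le r$, except on an event of probability at most $(r+1)e^{-r-x}\le e^{-x}$. $\square$

**Lemma A.4.** *If $|b|_q^q\le2R^q$ and a spectrum $\nu$ covers $\Delta=Zb$, then $\|\Delta\|^2\le C\Psi(\nu)$.*

*Proof.* Assume that $\Delta\ne0$. By Proposition 2.1, $bb^*\preceq D$ with $\sum_jd_j^\rho\le CR^{2\rho}$. Let $K=ZDZ^{\mathrm T}$. Let $\theta_1\ge\dots\ge\theta_r$ and $x_1\ge\dots\ge x_r$ be the $r$ largest eigenvalues of $K$ and $\Delta\Delta^*$, respectively. Then $\|\Delta\|^2=\sum_jx_j$, and $x_j\le\theta_j$ because $\Delta\Delta^*\preceq K$.

The eigenvalues of $D^{1/2}Z^{\mathrm T}ZD^{1/2}$ majorize its diagonal. By concavity and Condition 1,

$$\sum_j\theta_j^\rho\le\sum_jd_j^\rho\le CR^{2\rho}. \tag{A.4}$$

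*Step 1: a regular sequence of levels.* Let $\omega(u)=2^{-2u/\rho}$ for $u\ge0$ and $\omega(u)=2^{-3u/4}$ for $u<0$. Define

$$y_i=\max_{0\le l\le i_r}\theta_{2^l}\,\omega(i-l),\qquad0\le i\le i_r.$$

Then

$$y_i\ge\theta_{2^i},\qquad2^{-2/\rho}\le\frac{y_{i+1}}{y_i}\le2^{-3/4},\qquad\sum_i2^iy_i^\rho\le CR^{2\rho}. \tag{A.5}$$

The last inequality follows from (A.4), from $\sum_l2^l\theta_{2^l}^\rho\le2\sum_j\theta_j^\rho$, and from $\sum_{u\in\mathbb Z}2^u\omega(u)^\rho<\infty$.

*Step 2: a ridge fit at each level.* The matrix $H_i=K(K+y_iI)^{-1}$ belongs to $\mathcal H$. By (A.4) and (A.5),

$$\operatorname{tr}H_i^2\le2^i+\sum_{l=i}^{i_r}2^l(y_l/y_i)^2\le C2^i,\qquad\operatorname{tr}H_i\le\sum_j(\theta_j/y_i)^\rho\le CR^{2\rho}y_i^{-\rho}.$$

The squared operator norm of $(I-H_i)\Delta$ is at most $\max_j\theta_jy_i^2/(\theta_j+y_i)^2\le y_i/4$.

Let $N_i=\#\{j:x_j>y_i\}$, so that $N_i<2^i$. By Weyl's inequality, the first $N_i$ singular values of $H_i\Delta$ are at least $\sqrt{y_i}/2$. Put $k_i=\lfloor N_i/2\rfloor$. For any projection $\Pi$ of rank at most $k_i$, the Eckart–Young theorem gives $\|H_i\Delta(I-\Pi)\|^2\ge N_iy_i/8$. Therefore (3.4) implies

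$$N_iy_i\le C2^i\bar\nu_{k_i}+CLR^{2\rho}y_i^{-\rho}\nu_{k_i+1}. \tag{A.6}$$

*Step 3: summation.* For $1\le i\le i_r$, let $B_i=\{j:y_i<x_j\le y_{i-1}\}$. By (A.5), $\sum_{j\in B_i}x_j\le CN_iy_i$.

Suppose that the first term on the right of (A.6) is the larger one. For $k\ge N_i/2$, we have $N_iy_i\le2ky_i$. For $k<N_i/2$, we have $k\le k_i$ and hence $N_iy_i\le C2^i\bar\nu_k$. Since also $N_i<2^i$, formula (3.1) gives

$$\sum_{j\in B_i}x_j\le CF_\nu(2^i,y_i).$$

Suppose instead that the second term is at least as large. Each $j\in B_i$ satisfies $j\le N_i$ and $\lceil j/2\rceil\le k_i+1$. Hence

$$x_j\le Cy_i\le CR^q(L\nu_{\lceil j/2\rceil}/j)^{1-q/2}.$$

The sets $B_i$ are disjoint, so all blocks of this kind together contribute at most $CR^qL^{1-q/2}\sum_{k\le r}(\nu_k/k)^{1-q/2}$.

No $x_j$ exceeds $y_0$, so only the $x_j\le y_{i_r}$ remain. Their sum is at most $ry_{i_r}$. By (3.3) and the Eckart–Young theorem, it is also at most $ky_{i_r}+r\bar\nu_k$ for each $k\le r$. It is therefore at most $F_\nu(r,y_{i_r})\le2F_\nu(2^{i_r},y_{i_r})$.

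By (A.5), a constant multiple of $(y_i)$ is feasible in (3.2). Thus $\sum_iF_\nu(2^i,y_i)\le C\psi_r(\nu)$, and the lemma follows. $\square$

We now prove the theorem. First we check that (3.5) has a measurable solution. Let $\iota$ be the spectrum consisting of $r+1$ ones followed by zeros. Then $\|A\|^2\iota$ covers $A$, so $\Phi$ is finite. If $\nu$ covers $A$ and $u>0$, then

$$(1+u)\nu+(1+1/u)\|A'-A\|^2\iota$$

covers $A'$. Since $\Psi(v\iota)\to0$ as $v\to0$, (A.1) shows that $\Phi$ is continuous. We can therefore take the first element satisfying (3.5) in a fixed countable dense subset of $\mathcal B_q(R)$.

Next, suppose that $\nu$ covers $A$ and $\nu'$ covers $A'$. We claim that $\nu''_i=2(\nu+\nu')_{\lceil i/2\rceil}$ covers $A-A'$. Given $k$, take the two projections associated with $k'=\lfloor k/2\rfloor$, and let $\Pi$ project onto the sum of their ranges. Its rank is at most $k$, and enlarging a projection does not increase the left sides of (3.3) and (3.4). The claim then follows from $\|B-B'\|^2\le2\|B\|^2+2\|B'\|^2$ and

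$$\nu''_{k+1}=2(\nu_{k'+1}+\nu'_{k'+1}),\qquad\bar\nu''_k\ge2(\bar\nu_{k'}+\bar\nu'_{k'}).$$

Repeating each entry of a spectrum twice at most doubles $\Psi$. So $\Psi(\nu'')\le4\{\Psi(\nu)+\Psi(\nu')\}$.

Apply this with $A=\xi$ and $A'=U-Z\widehat\beta$. Then $A-A'=Z(\widehat\beta-\beta)$ and $|\widehat\beta-\beta|_q^q\le2R^q$. Lemma A.4 and (3.5) give

$$\|Z(\widehat\beta-\beta)\|^2\le C\{\Phi(\xi)+\Phi(U-Z\widehat\beta)\}\le C\{2\Phi(\xi)+\delta\}.$$

By Lemma A.3 and (A.1), $E\Phi(\xi)\le32\Psi(\lambda/n)$. This proves the theorem. $\square$

### A.3. Proof of Theorem 4.2

In this proof, $\nu=\lambda/n$ and $\mu=0$, and constants may also depend on $\kappa$.

**Part (a).** We use hyperrectangles, in the spirit of Donoho *et al.* [7], but require only that most vertices lie in $\mathcal B_q(R)$. We restrict attention to the $r_0\ge\kappa r$ columns in Condition 3(a).

*Step 1: a bound for an array of variances.* Suppose that $d_j>0$ for $j$ in a subset of these columns, and that $v_{jk}\ge0$ satisfy

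$$v_{jk}\le\nu_k,\qquad\sum_kv_{jk}\le d_j,\qquad\sum_j\frac{v_{jk}}{d_j}\le2,\qquad\sum_jd_j^\rho\le R^{2\rho}. \tag{A.7}$$

We claim that $\mathcal M\ge cV$, where $V=\sum_{j,k}v_{jk}$. By truncation, we may assume that finitely many $v_{jk}$ are nonzero. Let $\sigma_{jk}$ be independent uniform signs, let $c_0=1/26$, and put

$$\beta_j=c_0\sum_k\sigma_{jk}\sqrt{v_{jk}}\,e_k,$$

with all other coordinates equal to zero.

Let $a_j=d_j^{(\rho-1)/2}$ and $W=\sup_{\|w\|\le1}\sum_ja_j|\langle\beta_j,w\rangle|$. If $q<1$, then $a_j^{-q/(1-q)}=d_j^\rho$, and Hölder's inequality gives $|\beta|_q\le WR^{1-\rho}$. If $q=1$, then $|\beta|_1=W$, so the same bound holds.

Since $\sum_ja_j^2d_j\le R^{2\rho}$, the Cauchy–Schwarz inequality and (A.7) give, for $\|w\|\le1$,

$$\sum_ja_jE|\langle\beta_j,w\rangle|\le c_0R^\rho\Big(\sum_k\langle e_k,w\rangle^2\sum_j\frac{v_{jk}}{d_j}\Big)^{1/2}\le\sqrt2\,c_0R^\rho.$$

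The $\beta_j$ are independent. Symmetrization and contraction (Lemma 6.3 and Theorem 4.12 in Ledoux and Talagrand [10]), with new independent signs $\sigma_j'$, yield

$$EW\le\sqrt2\,c_0R^\rho+4E\Big\|\sum_j\sigma_j'a_j\beta_j\Big\|\le\sqrt2\,c_0R^\rho+4c_0\Big(\sum_ja_j^2d_j\Big)^{1/2}\le6c_0R^\rho.$$

Thus $\Pr\{\beta\notin\mathcal B_q(R)\}\le6c_0$.

Given an estimate $\widehat b$, project $Z\widehat b$ onto the span of the $r_0$ columns and write the result as $Zb'$, with $b'$ supported on those columns. Let $\widehat\sigma_{jk}$ be the sign of $\langle b'_j,e_k\rangle$. Then

$$\|Z(\widehat b-\beta)\|^2\ge\kappa\|b'-\beta\|^2\ge\kappa c_0^2Q,\qquad Q=\sum_{j,k}v_{jk}1\{\widehat\sigma_{jk}\ne\sigma_{jk}\}\le V.$$

When $v_{jk}>0$, the two distributions that differ only in $\sigma_{jk}$ have Kullback–Leibler divergence at most $2c_0^2v_{jk}/\nu_k\le2c_0^2$. By Pinsker's inequality, their total variation distance is at most $c_0$. Hence $EQ\ge V(1-c_0)/2$, and

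$$E[Q\,1\{\beta\in\mathcal B_q(R)\}]\ge V\{(1-c_0)/2-6c_0\}=V/4.$$

This proves the claim.

*Step 2: choice of the array.* Let $(y_i)$ be feasible for $\psi_{r_0}(\nu)$. Replace $y_i$ by $4^{-1/\rho}\max_{l\ge i}2^{(l-i)/2}y_l$. The new sequence is feasible because $\sum_{u\ge0}2^{-u/2}<4$, and the objective decreases by at most a constant factor. After discarding zero terms, we may therefore assume that $0<y_{i+1}\le2^{-1/2}y_i$.

Choose disjoint sets $G_i$ of $\lceil2^{i-1}\rceil$ columns each. They use at most $2^{i_{r_0}}\le r_0$ columns. Put $d_j=y_i$ for $j\in G_i$, so that the last condition in (A.7) holds. Let

$$k_i=\#\{k:2^i\nu_k>y_i\},\qquad n_i=\min(2^i,k_i),\qquad n_{-1}=0.$$

Both sequences are nondecreasing, and

$$F_\nu(2^i,y_i)\le n_iy_i+2^i\min(y_i,\bar\nu_{k_i}). \tag{A.8}$$

We construct one array for each term on the right.

For the first, let $v_{jk}=y_i/2^i$ when $j\in G_i$ and $n_{i-1}<k\le n_i$, and let $v_{jk}=0$ otherwise. Conditions (A.7) hold because $n_i\le k_i$, $n_i\le2^i$, and each $k$ is used by at most one block. Moreover,

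$$\sum_in_iy_i=\sum_l(n_l-n_{l-1})\sum_{i\ge l}y_i\le4\sum_l(n_l-n_{l-1})y_l\le8V.$$

For the second, let $v_{jk}=\nu_k\min(1,y_i/\bar\nu_{k_i})$ when $j\in G_i$, $k>k_i$ and $\nu_k>0$, and let $v_{jk}=0$ otherwise. The first two conditions in (A.7) are immediate. For the third,

$$\sum_jv_{jk}/d_j\le\sum_{i:\,2^i\nu_k\le y_i}2^i\nu_k/y_i\le2,$$

because the terms are at most one and at least double with $i$. For this array, $\sum_i2^i\min(y_i,\bar\nu_{k_i})\le2V$.

Step 1 and (A.8) now give $\mathcal M\ge c\,\psi_{r_0}(\nu)$. Doubling the rank adds one term to (3.2), and $F_\nu(2m,y)\le2F_\nu(m,y)$. Hence $\psi_{2m}\le3\psi_m$ for every $m$. Since $r_0\ge\kappa r$, it follows that $\psi_r\le C\psi_{r_0}$, which proves (a).

**Part (b).** This is the usual scalar argument. Choose $s$ disjoint groups of $m=\lfloor p/s\rfloor$ columns. For $p$ larger than an absolute constant, $\ln m\ge L/4\ge4\ln2$. Select one index uniformly and independently from each group. Let $\beta_j=\eta e_1$ at the selected indices, where $\eta^2=\nu_1L/32$, and let $\beta_j=0$ elsewhere. Then $|\beta|_q^q=s\eta^q\le R^q$.

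Changing the index in one group gives Kullback–Leibler divergence at most $2\eta^2/\nu_1=L/16$. By Fano's inequality, applied conditionally on the other groups, any rule misidentifies this index with probability at least

$$1-(L/16+\ln2)/\ln m\ge1/2.$$

Given $\widehat b$, let $b'$ be a member of this finite family minimizing $\|Z(\widehat b-b')\|$. By Condition 3(b),

$$E\|Z(\widehat b-\beta)\|^2\ge\tfrac14E\|Z(b'-\beta)\|^2\ge\tfrac14\kappa s\eta^2\ge cR^q(\nu_1L)^{1-q/2}.\qquad\square$$

### A.4. Proof of Corollary 4.3

Constants here may depend on all fixed quantities. By (4.1), it suffices to evaluate $\psi=\psi_r(\lambda/n)$. Note that $2/(2-q)=1+\rho$ and

$$\sum_k\min(y,m\lambda_k/n)\asymp\min\{m/n,\ y^{1-1/a}(m/n)^{1/a}\}.$$

Write $m=2^i$ and $y_i=R^2(b_i/m)^{1/\rho}$, so that the constraint in (3.2) is $\sum_ib_i\le1$. With $\gamma_1=(a-1)/(a\rho)$ and $\eta=(1+\rho-a)/(a\rho)<1$,

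$$F_{\lambda/n}(m,y_i)\asymp\min\big\{m/n,\ \ b_i^{1/\rho}m^{1-1/\rho},\ \ b_i^{\gamma_1}m^\eta n^{-1/a}\big\}. \tag{A.9}$$

When $b_i=1$, the first and third terms agree at $m=n^{q/2}$.

If $a>1+\rho$, then $\eta<0$. Summing geometric series on the two sides of $m=n^{q/2}$ gives $\psi\le Cn^{q/2-1}$.

If $a=1+\rho$, then $\eta=0$ and $\gamma_1=1/a=1-q/2$. Hölder's inequality applied to the third term gives $\psi\le Cn^{q/2-1}(i_r+1)^{q/2}$. This is at most $C(L/n)^{1-q/2}$, since $r\le p$ and $q\le1$.

If $a<1+\rho$, then $\eta>0$. Summing the third term over dyadic $m\le r$ gives $\psi\le Cn^{-\gamma_1}$. When $b_i=1$, the second and third terms agree at

$$m_*=n^{\rho/(1+\rho-a\rho)},$$

where both equal $n^{-\gamma_2}$ with $\gamma_2=(1-\rho)/(1+\rho-a\rho)$. For $\rho<1$, geometric summation on the two sides of $m_*$ gives $\psi\le Cn^{-\gamma_2}$. For $\rho=1$, this bound follows from the previous one because $\gamma_2=0$.

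Conversely, put $b_i=1$ at a single level with $m\asymp\min(m_*,r)$. There, the third term in (A.9) is the smallest up to a constant, and it has order $n^{-\max(\gamma_1,\gamma_2)}$. Substituting $\rho=q/(2-q)$ gives the stated $\gamma$. Both $\gamma_1$ and $\gamma_2$ are less than $1/(1+\rho)$ when $a<1+\rho$. $\square$

### A.5. Proof of Theorem 4.4

Let $\nu=\lambda/n$. By decreasing $m$ if necessary, assume that $\nu_k>0$ for all $k\le m$. Define

$$\omega_k=\sqrt{\nu_k}\sum_{l\le m}\sqrt{\nu_l}+L\nu_k,\qquad\Omega=\sum_{k\le m}\omega_k,\qquad G^2=\Omega\max_j\sum_{k\le m}\frac{\nu_k}{\omega_k}(z_j^{\mathrm T}g_k)^2.$$

If $bb^*\preceq D$, the Cauchy–Schwarz inequality and (A.2) give

$$\sum_j\Big(\sum_{k\le m}\omega_k\langle b_j,e_k\rangle^2\Big)^{1/2}\le(\Omega\operatorname{tr}D)^{1/2}.$$

Hence $|\langle\xi\Pi_m,Zb\rangle|\le G\operatorname{pen}(b)^{1/2}$ for every $b$.

We have $\sum_{k\le m}\nu_k/\omega_k\le1$ and $\nu_k/\omega_k\le1/L$. Lemma A.1 with $B=z_jz_j^{\mathrm T}$ and a union bound over $j$ give

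$$EG^2\le\Omega\{2+4(1+\ln p)/L\}=6\Omega.$$

Let $\Delta=Z(\widetilde\beta-\beta)$. By the definition of $\widetilde\beta$,

$$\begin{aligned}\|\Delta\|^2&\le2\langle\xi,\Delta\rangle+\tau\operatorname{pen}(\beta)-\tau\operatorname{pen}(\widetilde\beta)\\&\le2G\{\operatorname{pen}(\widetilde\beta)^{1/2}+\operatorname{pen}(\beta)^{1/2}\}+2\|\xi(I-\Pi_m)\|\,\|\Delta\|+\tau\operatorname{pen}(\beta)-\tau\operatorname{pen}(\widetilde\beta)\\&\le2\tau\operatorname{pen}(\beta)+2G^2/\tau+2\|\xi(I-\Pi_m)\|^2+\tfrac12\|\Delta\|^2.\end{aligned}$$

Rearrange and take expectations. The theorem follows from $\operatorname{pen}(\beta)\le(\pi/2)|\beta|_1^2$, from $E\|\xi(I-\Pi_m)\|^2=r\bar\nu_m$, and from $n\Omega\le(\sum_{k\le m}\sqrt{\lambda_k})^2+L\operatorname{tr}\Gamma$. $\square$
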